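# A Short Proof of the Quadratic KL Bound for Nyström Approximation of Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Ishikawa's bound on the in-sample KL-divergence between a Nyström-approximated Gaussian process and the full Gaussian process. The two posteriors come from Gaussian models with a common prior, so the chain rule lets us compare their likelihoods in place of their covariance matrices. This removes the covariance perturbation estimate, the matrix derivatives and the matrix Taylor expansion of the original proof. It also gives a stronger statement: both constants are smaller, and the cubic remainder disappears.

**Keywords:** Nyström approximation, Gaussian process regression, KL-divergence, chain rule

## 1. Introduction

Gaussian process regression gives predictions together with their uncertainty, at a cost cubic in the number of observations (Rasmussen and Williams (2006)). The Nyström method (Williams and Seeger (2001)) lowers this cost by replacing the kernel matrix $K$ with a low-rank matrix $\tilde K$. One then needs to know how far the replacement moves the posterior.

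Two kinds of guarantee are relevant here. Burt et al. (2019) bound the KL-divergence of the sparse variational posterior linearly in $\mathrm{tr}(K-\tilde K)$. Ishikawa (n.d.) bounds the in-sample KL-divergence quadratically in the spectral norm $\|\tilde K-K\|$, up to a cubic remainder. The only earlier proof of the quadratic bound that we know is the original one. It estimates the perturbations of the posterior mean and covariance by telescoping, differentiates the divergence twice with respect to the covariance matrix, and inserts the estimates into a Taylor expansion.

The ingredients of our proof have appeared separately. Seeger et al. (2003) and Quiñonero-Candela and Rasmussen (2005) view the approximate posterior as an exact posterior under a modified likelihood. Matthews et al. (2016), Daskalakis et al. (2022) and Stephenson et al. (2022) apply the chain rule to Gaussian process approximations, and the last of these also uses a quadratic estimate of the logarithm on eigenvalues. The closest argument is that of Nag and Katzfuss (2026, proof of Remark 1). For two models with a common likelihood, they bound the covariance part of the posterior divergence by the divergence of the priors. We use the same device with the roles of prior and likelihood exchanged. From Ishikawa we keep the split into a mean part and a covariance part, and the use of the resolvent identity for the mean (see also Cortes et al. (2010)).

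In this work, we observe that once we condition on the in-sample function values, the two likelihoods can be compared directly, and their divergence is quadratic in the Nyström error. The covariance part, which is the main work in the original proof, then follows from one chain of inequalities.

Section 2 fixes the notation and lists the textbook facts we use. Section 3 explains the idea, and Section 4 states the results. The complete proof is in Appendix A.

## 2. Background and Notation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the Euclidean norm, and $S\preceq T$ when $T-S$ is positive semidefinite.

### 2.1 Nyström approximation

Let $K=B^TB\in\mathbb R^{n\times n}$ be a kernel matrix, and let $I\subseteq\{1,\dots,n\}$ be an inducing set whose principal submatrix $K_I$ is invertible. The Nyström approximation is

$$\tilde K=K_{\cdot,I}K_I^{-1}K_{I,\cdot}=B^TP_IB,$$

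where $P_I$ is the orthogonal projector onto the span of the columns of $B$ indexed by $I$. Hence $0\preceq\tilde K\preceq K$.

The first $m$ of the $n$ points are observed. Put

$$A=K_{1:m,1:m},\qquad \tilde A=\tilde K_{1:m,1:m},\qquad R=A-\tilde A,\qquad \varepsilon=\|\tilde K-K\|.$$

Passing to principal submatrices gives

$$\tilde A\succeq0,\qquad 0\preceq R\preceq\varepsilon I_m. \tag{1}$$

### 2.2 Gaussian Process Regression

Let $y\in\mathbb R^m$ be the observations and $\tau^2>0$ the noise variance. The full in-sample posterior is $N(\mu,\Sigma)$, and the approximation studied by Ishikawa is $N(\tilde\mu,\tilde\Sigma)$, where

$$\mu=A(A+\tau^2I_m)^{-1}y,\qquad \Sigma=A-A(A+\tau^2I_m)^{-1}A, \tag{2}$$

$$\tilde\mu=\tilde A(\tilde A+\tau^2I_m)^{-1}y,\qquad \tilde\Sigma=A-\tilde A(\tilde A+\tau^2I_m)^{-1}\tilde A. \tag{3}$$

In that paper these four quantities carry the subscript $1{:}m|1{:}m$. The bound to be proved contains $\Sigma^{-1}$, so it presupposes that $\Sigma$ is invertible. Since $\Sigma=\tau^2A(A+\tau^2I_m)^{-1}$, this means that $A$ is invertible, and

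$$\Sigma^{-1}=A^{-1}+\tau^{-2}I_m. \tag{4}$$

### 2.3 Conditioning and KL-divergence

We use three standard formulas (Rasmussen and Williams (2006), Appendix A; Cover and Thomas (2006)). First, if $(u,v)$ is a centered Gaussian vector with covariance blocks $C_{uu},C_{uv},C_{vu},C_{vv}$ and $C_{vv}$ is invertible, then

$$u\,|\,v\sim N\big(C_{uv}C_{vv}^{-1}v,\ C_{uu}-C_{uv}C_{vv}^{-1}C_{vu}\big). \tag{5}$$

Second, for positive definite $S,T\in\mathbb R^{m\times m}$,

$$KL[N(a,S)\,\|\,N(b,T)]=\tfrac12(a-b)^TT^{-1}(a-b)+\Delta(S,T). \tag{6}$$

Here the covariance part is $\Delta(S,T)=\frac12\sum_{i=1}^m\big(x_i-\ln(1+x_i)\big)$, where the $x_i$ are the eigenvalues of $T^{-1}(S-T)$.

Third, for joint densities $q$ and $p$, the chain rule states that

$$KL[q(u,v)\,\|\,p(u,v)]=KL[q(v)\,\|\,p(v)]+\mathbb E_{q(v)}KL[q(u|v)\,\|\,p(u|v)], \tag{7}$$

and both terms on the right are nonnegative.

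## 3. Proposed Method

We split the vector of function values as $f=g+h$, where $g$ has the Nyström covariance $\tilde A$ and $h$ has the residual covariance $R$. The full model observes $f$ with noise, while the approximate model observes only $g$ with noise.

Conditioning on the observation gives the posteriors (2) and (3), which are awkward to compare. Conditioning on $f$ gives two likelihoods which differ only through the small vector $h$, and one of them has covariance $\tau^2I_m$. The chain rule bounds the first comparison by the second.

## 4. Theoretical Analysis

We begin with the result to be reproved.

**Theorem 1.** (Ishikawa (n.d.), Theorem 2.)

$$KL[N(\tilde\mu,\tilde\Sigma)\,\|\,N(\mu,\Sigma)]\le\left(\frac92\mathrm{tr}(\Sigma^{-2})+\frac{2\|y\|_2^2}{\tau^4}\|\Sigma^{-1}\|\right)\varepsilon^2+\mathcal O(\varepsilon^3).$$

We prove it in the following stronger form, which does not require $\varepsilon$ to be small.

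**Theorem 2.** For every Nyström approximation $\tilde K$ and every $y\in\mathbb R^m$,

$$KL[N(\tilde\mu,\tilde\Sigma)\,\|\,N(\mu,\Sigma)]\le\left(\frac{\mathrm{tr}(\Sigma^{-1})}{2\tau^2}+\frac{\|y\|_2^2}{2\tau^4}\|\Sigma^{-1}\|\right)\varepsilon^2. \tag{8}$$

By (4), every eigenvalue of $\Sigma^{-1}$ is at least $\tau^{-2}$, so $\tau^{-2}\mathrm{tr}(\Sigma^{-1})\le\mathrm{tr}(\Sigma^{-2})$. Theorem 2 therefore implies Theorem 1, with both $\frac92$ and $2$ replaced by $\frac12$ and with no remainder.

Because there is no remainder, the bound can be averaged over a random inducing set. Let $k\le\mathrm{rank}(K)$, and draw $I$ from the $k$-determinantal point process, which gives each set of size $k$ probability proportional to $\det K_I$. Belabbas and Wolfe (2009) show that $\mathbb E\,\mathrm{tr}(K-\tilde K)\le(k+1)\sum_{i>k}\lambda_i$, where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $K$. The coefficient $C$ of $\varepsilon^2$ in (8) does not depend on $I$, and $\varepsilon\le\mathrm{tr}(K-\tilde K)$. Thus

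$$\mathbb E_I\sqrt{KL[N(\tilde\mu,\tilde\Sigma)\,\|\,N(\mu,\Sigma)]}\le\sqrt C\,(k+1)\sum_{i>k}\lambda_i.$$

This is an exact version of a consequence that Ishikawa notes in approximate form.

The main step towards Theorem 2 is the following bound on the covariance part.

**Lemma 3.** The matrix $\tilde\Sigma$ is positive definite, and

$$\Delta(\tilde\Sigma,\Sigma)\le\frac{\varepsilon^2}{2\tau^2}\mathrm{tr}(\Sigma^{-1}).$$

Appendix A proves the lemma first and then the theorem.

## 5. Conclusion

The quadratic bound on the in-sample KL-divergence follows from factoring one pair of Gaussian densities in both orders, together with a resolvent identity for the mean. The difference $\tilde\Sigma-\Sigma$ never has to be estimated, and the resulting inequality holds for Nyström errors of any size. Like the original bound, it depends on $\Sigma^{-1}$, so first-order trace bounds can be more informative when $A$ is nearly singular.

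## Appendix A.

**Lemma 3.** The matrix $\tilde\Sigma$ is positive definite, and $\Delta(\tilde\Sigma,\Sigma)\le\frac{\varepsilon^2}{2\tau^2}\mathrm{tr}(\Sigma^{-1})$.

**Proof.** By (1), we can take independent $g\sim N(0,\tilde A)$, $h\sim N(0,R)$ and $\xi\sim N(0,\tau^2I_m)$. Put $f=g+h\sim N(0,A)$. Let $p$ be the law of $(f,z)$ when $z=f+\xi$, and let $q$ be its law when $z=g+\xi=f-h+\xi$. Both are nondegenerate Gaussians, because $A$ is invertible and $\xi$ is independent of $(g,h)$.

By (5), $p(f|z)$ has covariance $\Sigma$ and $q(f|z)$ has covariance $\tilde\Sigma$. In particular, $\tilde\Sigma$ is positive definite. Again by (5), $h\,|\,f\sim N(RA^{-1}f,G)$ with $G=R-RA^{-1}R$, so

$$p(z|f)=N(f,\ \tau^2I_m),\qquad q(z|f)=N(f-RA^{-1}f,\ \tau^2I_m+G). \tag{9}$$

Since $G$ is a covariance matrix and $G\preceq R\preceq\varepsilon I_m$, the eigenvalues $x_i$ of $G/\tau^2$ lie in $[0,\varepsilon/\tau^2]$. Now

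$$
\begin{aligned}
\Delta(\tilde\Sigma,\Sigma)
&\le \mathbb E_{q(z)}KL[q(f|z)\,\|\,p(f|z)] &&\text{by (6)}\\
&\le KL[q(f,z)\,\|\,p(f,z)] &&\text{by (7)}\\
&=\mathbb E_{q(f)}KL[q(z|f)\,\|\,p(z|f)] &&\text{by (7), as } q(f)=p(f)\\
&=\frac{\mathbb E\|RA^{-1}f\|_2^2}{2\tau^2}+\frac12\sum_{i=1}^m\big(x_i-\ln(1+x_i)\big) &&\text{by (6) and (9)}\\
&\le\frac{\varepsilon^2}{2\tau^2}\left(\mathrm{tr}(A^{-1})+\frac m{\tau^2}\right).
\end{aligned}
$$

The last line uses $\|R\|\le\varepsilon$, the identity $\mathbb E\|A^{-1}f\|_2^2=\mathrm{tr}(A^{-1})$, and $x-\ln(1+x)=\int_0^x\frac{t}{1+t}\,dt\le x^2$, valid for $x\ge-\frac12$. By (4), the final bracket equals $\mathrm{tr}(\Sigma^{-1})$. ∎

**Theorem 2.** Inequality (8) holds for every Nyström approximation $\tilde K$ and every $y\in\mathbb R^m$.

**Proof.** We have $\mu=y-\tau^2(A+\tau^2I_m)^{-1}y$, and likewise for $\tilde\mu$ with $\tilde A$. The identity $S^{-1}-T^{-1}=S^{-1}(T-S)T^{-1}$ gives

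$$\mu-\tilde\mu=\tau^2(\tilde A+\tau^2I_m)^{-1}R\,(A+\tau^2I_m)^{-1}y.$$

Both inverses have norm at most $\tau^{-2}$, so $\|\mu-\tilde\mu\|_2\le\varepsilon\|y\|_2/\tau^2$. The first term of (6) is therefore at most $\|\Sigma^{-1}\|\,\|y\|_2^2\,\varepsilon^2/(2\tau^4)$, and Lemma 3 bounds the second. ∎

**Remark.** Theorem 1 is stated for Nyström approximations, but its original proof applies to any positive semidefinite $\tilde K$ tending to a fixed $K$. So does ours. In that setting $R$ may be indefinite, but $\|R\|\le\varepsilon$ and $\|G\|\le\varepsilon+\varepsilon^2\|A^{-1}\|$. Once $\|G\|\le\tau^2/2$, define $q$ by $f\sim N(0,A)$ and (9). Under $q$,

$$\mathrm{Cov}(f,z)=\tilde A,\qquad \mathrm{Cov}(z)=\tilde AA^{-1}\tilde A+G+\tau^2I_m=\tilde A+\tau^2I_m,$$

so $q(f|z)$ still has covariance $\tilde\Sigma$. The same chain of inequalities, now with $|x_i|\le\|G\|/\tau^2\le\frac12$, gives (8) up to $\mathcal O(\varepsilon^3)$.

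## References

Mohamed-Ali Belabbas and Patrick J. Wolfe. Spectral methods in machine learning and new strategies for very large datasets. *Proceedings of the National Academy of Sciences*, 106(2):369–374, 2009.

David R. Burt, Carl E. Rasmussen, and Mark van der Wilk. Rates of convergence for sparse variational Gaussian process regression. In *International Conference on Machine Learning*, 2019. arXiv:1903.03571.

Corinna Cortes, Mehryar Mohri, and Ameet Talwalkar. On the impact of kernel approximation on learning accuracy. In *Artificial Intelligence and Statistics*, 2010.

Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

Constantinos Daskalakis, Petros Dellaportas, and Aristeidis Panos. How good are low-rank approximations in Gaussian process regression? In *AAAI Conference on Artificial Intelligence*, 2022. arXiv:2112.06410.

Kei Ishikawa. Determinantal point process for Nyström approximation of Gaussian process regression. Manuscript, n.d.

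Alexander G. de G. Matthews, James Hensman, Richard E. Turner, and Zoubin Ghahramani. On sparse variational methods and the Kullback-Leibler divergence between stochastic processes. In *Artificial Intelligence and Statistics*, 2016. arXiv:1504.07027.

Pratik Nag and Matthias Katzfuss. From sparse precision to sparse covariance factors: nearest-neighbor Vecchia for high-dimensional spatio-temporal filtering. *arXiv preprint arXiv:2611.36692*, 2026.

Joaquin Quiñonero-Candela and Carl E. Rasmussen. A unifying view of sparse approximate Gaussian process regression. *Journal of Machine Learning Research*, 6:1939–1959, 2005.

Carl E. Rasmussen and Christopher K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

Matthias Seeger, Christopher K. I. Williams, and Neil D. Lawrence. Fast forward selection to speed up sparse Gaussian process regression. In *Artificial Intelligence and Statistics*, pages 254–261, 2003.

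Anthony Stephenson, Robert Allison, and Edward Pyzer-Knapp. Provably reliable large-scale sampling from Gaussian processes. *arXiv preprint arXiv:2211.08036*, 2022.

Christopher K. I. Williams and Matthias Seeger. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems*, pages 682–688, 2001.
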